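# Which level does a support vector classifier detect? Sample balance in density level detection on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support vector classifier for density level detection (DLD) separates $n$ observations from $m$ artificial points, with class weights that encode a prescribed level $\rho$. We show that on an infinite-dimensional Hilbert space it can converge to the level set at a different level, and we find that level. The formula holds for Laplace and Matérn kernels, reference measures with polynomial spectral decay, every density, every growth rate of $m$, and every regularization parameter $\lambda\to0$. It gives a necessary and sufficient condition for universal consistency. If $m/n\to\rho$, no lower bound on $\lambda$ is needed. For any other limiting ratio, $\lambda$ must stay above a threshold, which we determine with its exact constant. In particular, adding artificial points can destroy consistency.

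**Keywords:** Density level detection; Universal consistency; Sample balance; Rademacher average

## 1. Introduction

Steinwart, Hush and Scovel [19] reduced density level detection (DLD) to classifying the observations against an artificial sample. Learning rates for the resulting support vector classifier were obtained in [18,6]. Chen et al. [7] treated inputs in a Hilbert space without a covering number assumption, and concluded from their estimate that the balance of the two samples is crucial. That estimate, however, only improves when either sample grows, so it says that neither sample should be small. In this paper we ask whether the *ratio* of the sample sizes has an effect of its own. Can additional artificial points make the classifier converge to the wrong set?

We first recall the problem. Let $(H,\|\cdot\|)$ be a real separable Hilbert space of infinite dimension. Let $\mu$ be a known reference distribution on $H$, and let the data distribution be $dQ=h\,d\mu$. For a given $\rho>0$, the aim is to recover $\{h>\rho\}$. The error of a function $f$ is
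$$S_{\mu,h,\rho}(f)=\mu\big(\{f>0\}\,\triangle\,\{h>\rho\}\big).$$

Let $T^+$ and $T^-$ be independent i.i.d. samples of sizes $n$ and $m$ from $Q$ and $\mu$. For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the algorithm of [19,7] is $f_T=\arg\min_{f\in\mathcal H_K}J(f)$, where
$$J(f)=\frac1{n(1+\rho)}\sum_{x_i\in T^+}(1-f(x_i))_++\frac{\rho}{m(1+\rho)}\sum_{x_i\in T^-}(1+f(x_i))_++\lambda\|f\|_K^2 .\tag{1}$$
The sample $T^-$ serves to approximate an integral against $\mu$. We write $m=\infty$ when the exact integral is used.

We prove that $\{f_T>0\}$ approaches a level set of $h$ however quickly $\lambda$ tends to zero. As $\lambda$ decreases through a critical range, the level moves from $\rho$ to $m/n$. Thus the approximation with $m\approx\rho n$ points succeeds for values of $\lambda$ at which the exact integral fails.

Section 2 gives the assumptions, the main result and a comparison with earlier work. Section 3 contains the proofs.

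## 2. Error analysis

Our assumptions concern only $\mu$ and $K$, both of which are chosen by the user.

**Definition 1.** Let $(e_j)$ be an orthonormal basis of $H$. Let $U_1,U_2,\dots$ be independent copies of a nonconstant random variable $U$ with $EU^2<\infty$. Let $\gamma$ be the law of $\sum_j\sigma_jU_je_j$, where $\sigma_j^2\asymp j^{-a}$ and $a>1$. We say that $\mu$ has *decay exponent* $a$ if it has a density in $L^2(\gamma)$.

Examples are Wiener measure on $L^2[0,1]$, Wiener measure conditioned on a ball, and the uniform distribution on a Hilbert cube with polynomially decreasing sides. The last two have bounded support, as in [7].

**Definition 2.** Put $k_s(x,x')=e^{-s\|x-x'\|^2}$. We say that $K$ has *smoothness* $b>0$ if $K=\int k_s\,d\nu(s)$ for a probability measure $\nu$ on $(0,\infty)$ whose tail $\bar\nu(s)=\nu((s,\infty))$ satisfies $\bar\nu(s)\sim c_Ks^{-b}$ as $s\to\infty$, with $c_K>0$.

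If $1/(4s)$ has the gamma distribution of shape $b$ under $\nu$, then $K$ is the Matérn kernel of order $b$. The case $b=1/2$ is the Laplace kernel $e^{-\|x-x'\|}$, with $c_K=\pi^{-1/2}$.

The next quantity determines the cost of fitting a single sample point.

**Definition 3.** Let $G_\tau$ be the integral operator with kernel $e^{-\tau(u-u')^2}$ with respect to the law of $U$. Its eigenvalues $p_1(\tau)\ge p_2(\tau)\ge\cdots$ sum to one. Set
$$\eta(\tau)=-\sum_ip_i(\tau)\ln p_i(\tau),\qquad \Theta(s)=\sum_j\eta(s\sigma_j^2).$$
For $n\ge2$, define $s_n$ by $\Theta(s_n)=\ln n$, and put $t_n=\bar\nu(s_n)$.

Lemma 1 below shows that $t_n$ is well defined and that $t_n\asymp(\ln n)^{-ab}$. Define the *effective level*
$$\rho_n=\frac{\min\{\rho,\ 2(1+\rho)\lambda m/t_m\}}{\min\{1,\ 2(1+\rho)\lambda n/t_n\}},\tag{2}$$
with numerator $\rho$ when $m=\infty$. Our main result is as follows.

**Theorem 1.** *Let $\mu$ have decay exponent $a$ and let $K$ have smoothness $b$. As $n\to\infty$, let $m=m_n\in\mathbb N\cup\{\infty\}$ tend to infinity and let $\lambda=\lambda_n>0$ tend to zero. Suppose that $\rho_n\to\rho^*\in[0,\infty]$. Then, for every density $h$,*
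$$\mu\Big(\big(\{f_T>0\}\,\triangle\,\{h>\rho^*\}\big)\setminus\{h=\rho^*\}\Big)\longrightarrow0\quad\text{in probability.}$$

The theorem also applies along subsequences, so the convergence of $\rho_n$ is no restriction. We call the algorithm *universally consistent* if $S_{\mu,h,\rho}(f_T)\to0$ in probability for every density $h$ with $\mu(h=\rho)=0$. In the two corollaries, $\mu$ and $K$ are as in Theorem 1.

**Corollary 1.** *Let $m\to\infty$ and $\lambda\to0$. The algorithm is universally consistent if and only if $\rho_n\to\rho$. If $m/n\to r\in[0,\infty]$, this holds if and only if either $r=\rho$ or*
$$\liminf_{n\to\infty}\ \frac{2(1+\rho)\lambda}{\max\{t_n/n,\ \rho\,t_m/m\}}\ \ge\ 1 .$$

Write $\check f=\max\{-1,\min\{1,f\}\}$. The *hard-margin classifier* is the function of least norm with $f\ge1$ on $T^+$ and $f\le-1$ on $T^-$.

**Corollary 2.** *Let $m/n\to r\in(0,\infty)$. Suppose that $\lambda=o(t_n/n)$, or that $f_T$ is the hard-margin classifier. Then, for every density $h$,*
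$$\Big\|\check f_T-\frac{h-r}{h+r}\Big\|_{L^2(Q+\mu)}\longrightarrow0\quad\text{in probability.}$$

The population minimizer of the hinge risk retains only the sign of $h-\rho$. By Corollary 2, the unregularized classifier recovers the whole density.

For a concrete case, let $\mu$ be Wiener measure on $L^2[0,1]$ and let $K(x,x')=e^{-\|x-x'\|}$. We shall show that
$$t_n\sim\frac{\sqrt{\pi/2}}{\ln n}.\tag{3}$$
Take $\rho=1$ and $\lambda\to0$. With $m=n$, the algorithm is always universally consistent. With $m=2n$ or $m=\infty$, it is universally consistent exactly when $\liminf\lambda n\ln n\ge\sqrt{\pi/32}$. If $\lambda n\ln n\to0$, it detects level $2$ when $m=2n$, and the empty set when $m=\infty$.

We now compare these results with earlier ones. The analysis in [7] takes $\lambda\ge1/\min\{n,m\}$ and assumes noise and approximation exponents. For ordinary classification, the capacity-free sufficient condition of Zhang [21] is $\lambda\to0$ and $\lambda n\to\infty$. Corollary 1 reaches below both ranges and is also necessary. For neural networks, Zhou et al. [23] obtain DLD rates governed by $\min\{n,m\}$, which again suggests only that $m$ should be large enough.

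It is known that class weights lose their influence once the training data are separated [5,10]. Class imbalance and resampling have been analysed for linear classifiers on mixture models whose dimension grows in proportion to $n$ [10,13]. Theorem 1 concerns one fixed kernel and one arbitrary fixed density, and it describes the whole transition.

The mechanism is the self-induced regularization known from least squares regression [3,12,4]. In fixed finite dimension, Laplace kernel interpolation is inconsistent [14], and Haas et al. [9] restore consistency by adding an $n$-dependent spike to the kernel. That a diagonal term in the kernel turns the hard margin into a squared hinge loss is classical [8]. For Gaussian feature vectors, the Moreau envelope theory of [22] treats general losses. We use these ideas, but the features of a radial kernel are not Gaussian and (1) has no closed-form solution. Our proof rests instead on a Rademacher estimate that needs only second moments, and on a one-sided correction that allows $h$ to be unbounded.

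We do not obtain a rate of convergence in Theorem 1. Such rates, and reference measures with faster spectral decay, are left for further study.

## 3. Proof of Theorem 1

Throughout, $c$ and $C$ are positive constants independent of $n$, $m$ and $\lambda$. For a kernel $k$, let $L_k$ be its integral operator on $L^2(\gamma)$. We write $k\preceq K$ if $K-k$ is positive semidefinite. In that case $\mathcal H_k\subset\mathcal H_K$ and $\|f\|_K\le\|f\|_k$ (see [1]).

We begin with the spectra of the Gaussian kernels. Let $I_\tau$ take the value $-\ln p_i(\tau)$ with probability $p_i(\tau)$. Let $W_s=\sum_jI_{s\sigma_j^2}$ with independent summands, so that $EW_s=\Theta(s)$. The next two lemmas follow the typical subspace argument of [17]; see [2] for the entropy of kernel operators.

**Lemma 1.** *(i) There is $v_0>0$ such that, for $s>0$ and $0\le v\le v_0$,*
$$\Theta(s)+\operatorname{Var}W_s\le Cs^{1/a},\qquad \ln Ee^{vW_s}\le v\Theta(s)+Cv^2s^{1/a}.$$
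*(ii) The function $\Theta$ is continuous and strictly increasing. For each $\theta>1$ there is $c_\theta>0$ such that $\Theta(\theta s)-\Theta(s)\ge c_\theta s^{1/a}$ for $s\ge1$.*

**Proof.** (i) Fix $p$ with $\max\{1/2,1/a\}<p<1$. We have $e^{-\tau(u-u')^2}=\sum_{k\ge0}\varphi_k(u)\varphi_k(u')$, where $\varphi_k(u)=e^{-\tau u^2}(2\tau)^{k/2}u^k/\sqrt{k!}$. Hence $G_\tau$ has the same nonzero eigenvalues as the matrix $(E\varphi_k(U)\varphi_l(U))_{k,l}$. The diagonal entries $D_k$ of this matrix satisfy $\sum D_k=1$ and $\sum kD_k=2\tau EU^2$. By concavity of $z^p$ and Hölder's inequality,
$$Ee^{(1-p)I_\tau}=\operatorname{tr}G_\tau^p\le\sum_kD_k^p\le1+\Big(\sum_kkD_k\Big)^p\Big(\sum_{k\ge1}k^{-\frac p{1-p}}\Big)^{1-p}\le1+C\tau^p.\tag{4}$$
Put $v_0=(1-p)/(4a)$. Since $I_\tau\ge0$, Jensen's inequality gives
$$EI_\tau+EI_\tau^2e^{v_0I_\tau}\le C\big(Ee^{2v_0I_\tau}-1\big)\le C\min\{\tau^p,\tau^{p/(2a)}\}.$$
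Summed over $\tau=s\sigma_j^2$, the right side is at most $Cs^{1/a}\int_0^\infty\min\{z^{-ap},z^{-p/2}\}dz$, and the integral is finite. Together with $\ln Ee^{vI}\le vEI+v^2EI^2e^{vI}$, this proves (i).

(ii) Each $p_i(\tau)$ is continuous, and (4) gives $p_i(\tau)\le((1+C\tau^p)/i)^{1/p}$. With the bound on $EI_\tau$ above, the series for $\eta$ and $\Theta$ therefore converge locally uniformly. This proves continuity.

Let $\tau'>\tau$. Then $G_{\tau'}=E[M_ZG_\tau M_Z^*]$, where $M_Z$ is multiplication by $e^{\mathrm iZu}$ and $Z\sim N(0,2(\tau'-\tau))$. For $z>0$, write
$$N_\tau(z):=\sum_i(p_i(\tau)-z)_+=\sup_P\{\operatorname{tr}PG_\tau-z\operatorname{rank}P\},$$
where $P$ runs over orthogonal projections of finite rank. The last expression is convex and unitarily invariant in $G_\tau$, so $N_{\tau'}\le N_\tau$.

For $0\le x\le1$ we have $-x\ln x=\int_0^1[x(1-z)-(x-z)_+]\,dz/z$. Also $\int_0^1N_\tau\,dz=\frac12\operatorname{tr}G_\tau^2$. Therefore
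$$\eta(\tau')-\eta(\tau)=\int_0^1\frac{N_\tau-N_{\tau'}}z\,dz\ \ge\ \frac12E\Big[e^{-2\tau(U_1-U_2)^2}-e^{-2\tau'(U_1-U_2)^2}\Big]>0 .$$
For $s\ge1$, at least $s^{1/a}/2$ indices satisfy $s^{1/a}\le j\le2s^{1/a}$. For these, $s\sigma_j^2$ lies in a fixed compact subset of $(0,\infty)$. Summing the last inequality over them, with $\tau=s\sigma_j^2$ and $\tau'=\theta\tau$, proves (ii). □

Lemma 1 gives $\Theta(s)\asymp s^{1/a}$ and $\Theta(\theta s)\ge(1+c'_\theta)\Theta(s)$ for large $s$. Consequently $s_n\asymp(\ln n)^a$, $t_n\asymp(\ln n)^{-ab}$, and
$$t_{n'}/t_n\to1\quad\text{whenever }\ln n'/\ln n\to1.\tag{5}$$
Note also that $t_n$ is nonincreasing. Let $\Lambda_s(d)$ be the sum of the $\lfloor d\rfloor$ largest eigenvalues of $L_{k_s}$.

**Lemma 2.** *For each $\theta>1$, we have $\sup_{s\ge\theta s_n}\Lambda_s(n)\to0$. Moreover, there is $\varepsilon>0$ such that, for large $n$,*
$$\sup_{s\le s_n/\theta}\big(1-\Lambda_s(n^{1-\varepsilon})\big)\le n^{-\varepsilon}.$$

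**Proof.** For all $d\ge1$ and $z>0$,
$$\Pr(W_s\le\ln d)\le\Lambda_s(d)\le\Pr(W_s\le z)+de^{-z}.$$
To see this, first retain finitely many coordinates in $k_s$ and $W_s$. The eigenvalues are then products of the $p_i(s\sigma_j^2)$, and $\Pr(W_s\le z)$ is the sum of those that are at least $e^{-z}$. Both inequalities follow. They pass to the limit because the operators converge in Hilbert–Schmidt norm and the partial sums increase to $W_s$.

By Lemma 1, there is $\beta>0$ such that, for large $n$, we have $\Theta(s)\ge(1+2\beta)\ln n$ when $s\ge\theta s_n$, and $\Theta(s)\le(1-2\beta)\ln n$ when $s\le s_n/\theta$. In the first range, take $z=(1+\beta)\ln n$. Chebyshev's inequality gives $\Lambda_s(n)\le C/\ln n+n^{-\beta}$. In the second range,
$$\Pr(W_s>(1-\beta)\ln n)\le n^{-\beta v+Cv^2},$$
and it suffices to take $v$ small. □

Call a sequence of Hilbert space valued maps $x\mapsto\psi^n_x$ *flat* if
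$$\int\big|\|\psi^n_x\|^2-1\big|\,d\gamma\to0,\qquad n\sup_{\|v\|\le1}\int\langle\psi^n_x,v\rangle^2d\gamma\to0 .\tag{6}$$

**Proposition 1.** *(a) There are subspaces $V_n\subset\mathcal H_K$ of dimension $o(n)$ such that $\psi_x^n=t_n^{-1/2}\Pi_nK(x,\cdot)$ is flat, where $\Pi_n$ is the projection onto $V_n^\perp$.*

*(b) There is a flat sequence $\chi^n$ with $\|\chi^n_x\|\le1$ for all $x\in H$ and $t_n\langle\chi^n_x,\chi^n_{x'}\rangle\preceq K$.*

*(c) For large $n$, there is a pointwise nonnegative kernel $\tilde k_n$ with $\tilde k_n(x,x)=1$, $ct_n\tilde k_n\preceq K$ and $\sup_x\int\tilde k_n(x,x')\,d\mu(x')\le n^{-3}$.*

**Proof.** Write $K_{>s}=\int_{(s,\infty)}k_u\,d\nu(u)$. Choose $\theta_n\downarrow1$ so slowly that $\delta_n:=\sup_{s\ge\theta_ns_n}\Lambda_s(n)\to0$. The kernel $K^n=K_{>\theta_ns_n}$ has constant diagonal $t_n'\le t_n$, and $t_n'/t_n\to1$. For every orthogonal projection $P$ of rank at most $n$,
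$$\operatorname{tr}(PL_{K^n})\le\delta_nt_n.\tag{7}$$

(b) Take the canonical feature map of $K^n$. Remove its components along the first $n$ eigenvectors of its uncentered covariance operator under $\gamma$, and divide by $\sqrt{t_n}$. The result $\chi^n$ satisfies $\|\chi^n_x\|\le1$ and the required domination. By (7), $\int\|\chi_x^n\|^2d\gamma\ge t_n'/t_n-\delta_n$, and the largest eigenvalue of its covariance operator is at most $\delta_n/n$. Hence it is flat.

(a) Let $\Gamma(d)$ be the sum of the eigenvalues of $L_K$ after the first $d$. We first show that $\Gamma(n)\sim t_n$. The bound $\Gamma(n)\ge t_n'-\delta_nt_n$ follows from (7).

For the reverse bound, let projections in $L^2(\gamma)$ act coordinatewise on Hilbert space valued maps. If $k$ has feature map $\Psi$, then $\operatorname{tr}((I-P)L_k)=\|(I-P)\Psi\|_{L^2(\gamma)}^2$. Let $\Phi$ be a feature map of $k_1$. Then $x\mapsto\Phi(ux)$ is a feature map of $k_{u^2}$, and
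$$\|\Phi(ux)-\Phi(u'x)\|^2\le2(u-u')^2\|x\|^2 .$$
Fix $\theta>1$ and take $\varepsilon$ from Lemma 2. Let $u$ run over the multiples of $n^{-\varepsilon/2}$ in $[0,\sqrt{s_n/\theta}]$. Let $P$ project onto the joint span of the first $\lfloor n^{1-\varepsilon}\rfloor$ eigenfunctions of these operators $L_{k_{u^2}}$. Its rank is at most $n$ for large $n$. By the triangle inequality, $\operatorname{tr}((I-P)L_{k_s})\le Cn^{-\varepsilon}$ for all $s\le s_n/\theta$. Thus $\Gamma(n)\le Cn^{-\varepsilon}+\bar\nu(s_n/\theta)$, and $\limsup\Gamma(n)/t_n\le\theta^b$. Letting $\theta\downarrow1$ proves the claim.

For fixed $M$ and $d=\lceil n/M\rceil$, (5) now gives $\Gamma(d)\sim t_n$. The $(d+1)$th eigenvalue is at most $2(\Gamma(\lfloor d/2\rfloor)-\Gamma(d))/d=o(t_n/n)$. By a diagonal argument, both statements hold for some $d=d_n=o(n)$. Let $V_n$ be spanned by the first $d_n$ eigenvectors of the covariance operator of $K(x,\cdot)$. The second condition in (6) follows.

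For the first condition, let $P$ project onto $V_n$ in $L^2(\gamma)$. Identify $K(x,\cdot)$ isometrically with $\Psi^0_x\oplus\Psi^1_x$, where $\Psi^0$ and $\Psi^1$ are feature maps of $K-K^n$ and $K^n$. Then $\sqrt{t_n}\,\psi^n=(I-P)(\Psi^0\oplus\Psi^1)$. By (7), with norms in $L^2(\gamma)$,
$$\|P\Psi^1\|^2=o(t_n),\qquad\|(I-P)\Psi^0\|^2=\Gamma(d_n)-t'_n+\|P\Psi^1\|^2=o(t_n).$$
So $\psi^n$ is within $o(1)$ of $0\oplus t_n^{-1/2}\Psi^1$ in $L^2(\gamma)$. The latter map has constant norm $\sqrt{t_n'/t_n}\to1$, which proves (a).

(c) Since $U$ is nonconstant, $\sup_zEe^{-(U-z)^2}<1$. For large $s$, at least $cs^{1/a}$ indices satisfy $s\sigma_j^2\ge1$. Hence $\sup_x\int k_s(x,x')\,d\gamma(x')\le e^{-cs^{1/a}}$. By the Cauchy–Schwarz inequality, there is a constant $A$ such that $\sup_x\int k_s(x,x')\,d\mu(x')\le n^{-3}$ for all $s\ge As_n$. Take $\tilde k_n=K_{>As_n}/\bar\nu(As_n)$. □

Flatness passes to any fixed distribution $P\ll\gamma$ by truncation. Let $\varepsilon_N\to0$ be a positive bound for both quantities in (6) at index $N$. Put $A_N=\{dP/d\gamma\le\varepsilon_N^{-1/2}\}$, so that $P(A_N)\to1$. For $x\sim P$, the *truncated feature* $\xi=\psi^N_x1_{A_N}(x)$ satisfies
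$$E\big|\|\xi\|^2-1\big|\le\delta,\qquad E\langle\xi,v\rangle^2\le\delta\|v\|^2/N\quad\text{for all }v,\tag{8}$$
with $\delta=\sqrt{\varepsilon_N}+P(A_N^c)\to0$.

Such vectors behave like an orthonormal system when their coefficients are bounded. The proof uses Rademacher averages and is close in spirit to the cut norm estimate in [16].

**Lemma 3.** *Let $\delta\le1$. Let $(\xi_i)$ be at most $N$ random vectors satisfying (8), and let $(\xi_j')$ be at most $N'$ random vectors satisfying (8) with $N'$ in place of $N$. Assume that all are independent. With suprema over coefficients in $[-1,1]$,*
$$E\sup\Big\langle\sum_i\beta_i\xi_i,\sum_j\beta_j'\xi_j'\Big\rangle\le7\sqrt{\delta NN'},\qquad E\sup\Big(\Big\|\sum_i\beta_i\xi_i\Big\|^2-\sum_i\beta_i^2\Big)\le29\sqrt\delta\,N.$$

**Proof.** Let $\zeta=\sum\epsilon_i\xi_i$ with independent Rademacher signs, so that $E\|\zeta\|\le\sqrt{2N}$. For a bounded set $\mathcal U$, symmetrization and contraction [11] give
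$$E\sup_{u\in\mathcal U}\sum_i|\langle\xi_i,u\rangle|\le\sqrt{\delta N}\sup_{u\in\mathcal U}\|u\|+2E\sup_{u\in\mathcal U}\langle\zeta,u\rangle .\tag{9}$$
Applied to the unit ball and the second family, (9) yields $E\sup\|\sum\beta_j'\xi_j'\|\le4\sqrt{N'}$. Now apply (9), conditionally on the second family, to $\mathcal U=\{\sum\beta'_j\xi'_j\}$. Since
$$E\sup_{u\in\mathcal U}\langle\zeta,u\rangle=\sum_jE|\langle\zeta,\xi_j'\rangle|\le\sqrt{2\delta NN'},$$
the first estimate follows.

In the second estimate, the diagonal terms contribute at most $\delta N$. The off-diagonal sum is four times the average of $\langle\sum_{i\in I}\beta_i\xi_i,\sum_{j\notin I}\beta_j\xi_j\rangle$ over all subsets $I$ of the indices. By the first estimate, it contributes at most $28\sqrt\delta N$. □

We turn to the algorithm, under the hypotheses of Theorem 1 and, for now, with $m$ finite. Index the classes by $y=\pm1$ and set
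$$(n_+,P_+,w_+)=\Big(n,Q,\frac1{1+\rho}\Big),\qquad(n_-,P_-,w_-)=\Big(m,\mu,\frac\rho{1+\rho}\Big),\qquad\kappa_y=\frac{\lambda n_y}{t_{n_y}}.$$
We shall compare $J$ with the risk
$$F_n(f)=\sum_y\int\ell_y(1-yf)\,dP_y,\qquad\ell_y(u)=\min_{q\ge0}\{w_y(u-q)_++\kappa_yq^2\}.$$
The minimum is attained at $q=\ell_y'(u)/(2\kappa_y)$, and
$$\ell_y'(u)=\min\{w_y,2\kappa_yu_+\},\qquad\ell_y(u)=u\ell_y'(u)-\frac{\ell_y'(u)^2}{4\kappa_y}.\tag{10}$$
Put $\omega_y=\ell_y'(1)$ and $\omega=\max\{\omega_+,\omega_-\}$. Then $\rho_n=\omega_-/\omega_+$, $\lambda=o(\omega)$, and
$$\omega_y\min\{u,1\}\le\ell'_y(u)\le\omega_y\max\{u,1\}\qquad(u\ge0).\tag{11}$$
In particular, $F_n(g)=O(\omega)$ for each bounded $g$.

**Proposition 2.** *There are events $\Omega_n$ with probability tending to one such that, for each fixed $g\in\mathcal H_K$,*
$$E\big[J(f_T)1_{\Omega_n}\big]\le F_n(g)+o(\omega).$$

**Proof.** Put $q_y(x)=\ell_y'(1-yg(x))/(2\kappa_y)$. Then $0\le q_y\le B:=1+\|g\|_\infty$. For $x_i\in T^y$, let $\xi_i$ be the truncation of $\chi^{n_y}_{x_i}$ under $P_y$. We may use a common $\delta\to0$ in (8) for both classes. Define
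$$Z_y=\sum_{x_i\in T^y}\big(q_y(x_i)\xi_i-E[q_y(x_i)\xi_i]\big),\qquad u_y(x)=y\langle Z_y,\chi_x^{n_y}\rangle,\qquad u=u_++u_- .$$
By Proposition 1(b), $\|u_y\|_K^2\le\|Z_y\|^2/t_{n_y}$. The functions $u_+$ and $u_-$ are independent and centered, so
$$\lambda E\|g+u\|_K^2\le\lambda\|g\|_K^2+\sum_y\kappa_y\int q_y^2\,dP_y=O(\omega).\tag{12}$$

For $x_i\in T^y$, let $R_i=|yu(x_i)-q_y(x_i)|$. The expression inside the absolute value is the sum of four terms: $q_y(x_i)(\|\xi_i\|^2-1)$, the centering term of index $i$, the remaining terms of the same class, and the terms of the other class. Given $x_i$, the last two are sums of independent centered variables. By (8) and $\|\chi_x\|\le1$, each of the four has second moment at most $B^2\delta$. Thus $ER_i^2\le16B^2\delta$. It follows that
$$EJ(g+u)\le F_n(g)+\lambda\|g\|_K^2+4B\sqrt\delta .$$
This suffices for those $n$ with $\omega\ge\min\{w_+,w_-\}$.

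For the remaining $n$ we have $\omega=2\lambda N/t_N$, where $N=\max\{n,m\}$, and we correct the residuals. Let $\Omega_n$ be the event
$$\sum_{x_i\in T^+,\ x_j\in T^-}\tilde k_N(x_i,x_j)\le\tfrac12 .$$
Its probability is at least $1-2/N$ by Proposition 1(c). Let $y_i$ be the label of $x_i$ and put $M=(y_iy_j\tilde k_N(x_i,x_j))_{i,j}$. Entries within a class are nonnegative. Hence, on $\Omega_n$, we have $\alpha^\top M\alpha\ge\|\alpha\|^2/2$ for every vector $\alpha\ge0$.

Therefore $\frac12\alpha^\top M\alpha-\alpha^\top R$ has a minimizer over $\alpha\ge0$. It satisfies $M\alpha\ge R$ and $\alpha^\top M\alpha=\alpha^\top R$, which gives $\alpha^\top M\alpha\le2\|R\|^2$. So $v=\sum_j\alpha_jy_j\tilde k_N(x_j,\cdot)$ obeys
$$y_iv(x_i)\ge R_i\ \text{ for all }i,\qquad\|v\|_K^2\le C\|R\|^2/t_N .\tag{13}$$
In particular, $\lambda E[\|v\|_K^21_{\Omega_n}]\le CB^2\delta\lambda N/t_N=o(\omega)$. The hinge loss of $g+u+v$ at $x_i\in T^y$ is at most $(1-yg(x_i)-q_y(x_i))_+$. Combining this with (12) and the Cauchy–Schwarz inequality gives $E[J(g+u+v)1_{\Omega_n}]\le F_n(g)+o(\omega)$. □

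**Proposition 3.** *We have $J(f_T)\ge F_n(\check f_T)-o_P(\omega)$.*

**Proof.** Since $\rho_n\to\rho^*$,
$$\omega_+/\omega\to\min\{1,1/\rho^*\},\qquad\omega_-/\omega\to\min\{1,\rho^*\}.\tag{14}$$
A class whose limit is zero contributes $o(\omega)$ to $F_n(\check f_T)$ and a nonnegative amount to $J(f_T)$. We discard such a class. Below, $y$ ranges over the remaining classes, for which $\omega=O(\kappa_y)$.

Let $f_y$ be the projection of $f_T$ onto $V_{n_y}$. Proposition 2 with $g=0$ gives $\lambda\|f_T\|_K^2=O_P(\omega)$, so $\|f_T\|_K^2=O_P(n_y/t_{n_y})$. By Proposition 1(a), $\|f_T-f_y\|_{L^2(\gamma)}=o_P(1)$. Since $P_y\ll\gamma$,
$$\int|\check f_T-\check f_y|\,dP_y=o_P(1).\tag{15}$$

For $x_i\in T^y$, now let $\xi_i=\psi^{n_y}_{x_i}1_{A_y}(x_i)$ be the truncated feature, where $A_y$ is the truncation set for $P_y$. Put
$$z_i=1-y\check f_y(x_i),\qquad\alpha_i=\ell_y'(z_i)1_{A_y}(x_i).$$
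Then $0\le\alpha_i\le\min\{w_y,2\omega_y\}$, and $\alpha_i=0$ when $yf_y(x_i)\ge1$. Therefore
$$w_y(1-yf_T(x_i))_+\ge\alpha_i(1-yf_T(x_i))\ge\alpha_iz_i-y\alpha_i\sqrt{t_{n_y}}\,\langle f_T,\xi_i\rangle_K .$$
Set $Y_y=y\,n_y^{-1}\sqrt{t_{n_y}}\sum_{x_i\in T^y}\alpha_i\xi_i$. Summing and completing the square gives
$$J(f_T)\ge\sum_y\frac1{n_y}\sum_{x_i\in T^y}\alpha_iz_i-\frac1{4\lambda}\Big\|\sum_yY_y\Big\|_K^2 .$$
Lemma 3 is uniform in the coefficients, so it applies to the data-dependent numbers $\alpha_i/(2\omega_y)$. It yields
$$\frac{\|Y_y\|_K^2}\lambda\le\frac1{\kappa_yn_y}\sum_{x_i\in T^y}\alpha_i^2+\frac{\omega_y^2}{\kappa_y}\,o_P(1),\qquad\frac{|\langle Y_+,Y_-\rangle_K|}\lambda=\frac{\omega_+\omega_-}{\sqrt{\kappa_+\kappa_-}}\,o_P(1).$$
Both error terms are $o_P(\omega)$, because $\omega_y\le2\kappa_y$. By (10) and $P_y(A_y)\to1$,
$$J(f_T)\ge\sum_y\frac1{n_y}\sum_{x_i\in T^y}\ell_y\big(1-y\check f_y(x_i)\big)-o_P(\omega).$$

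For $f\in V_{n_y}$, the function $\ell_y(1-y\check f)$ takes values in $[0,4\omega]$. Its nontrivial superlevel sets have the form $\{yf<z\}$. These sets form a class of VC dimension at most $\dim V_{n_y}+1=o(n_y)$. By the Vapnik–Chervonenkis bound [20], the empirical means may be replaced by expectations with error $o_P(\omega)$, uniformly in $f$. Now (11) and (15) finish the proof. □

We also need the following known fact (see [24]), whose short proof we include.

**Lemma 4.** *$\mathcal H_K$ is dense in $L^2(Q+\mu)$.*

**Proof.** Let $\varphi$ be orthogonal to $\mathcal H_K$, and put $dM=\varphi\,d(Q+\mu)$. Then $\iint K\,dM\,dM=0$, so $\iint k_s\,dM\,dM=0$ for some $s>0$. Hence $\int k_s(x,z)\,dM(x)=0$ for all $z$, or equivalently $\int e^{\langle x,z\rangle}e^{-s\|x\|^2}dM(x)=0$ for all $z$. Analytic continuation along each line shows that the Fourier transform of $e^{-s\|x\|^2}dM$ vanishes. Thus $\varphi=0$. □

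We can now complete the argument.

**Proof of Theorem 1.** It suffices to show that every subsequence has a further subsequence along which the conclusion holds. By (11) and the Arzelà–Ascoli theorem, we may assume that $\ell_y/\omega$ converges locally uniformly to a convex function $\bar\ell_y$. Put
$$\phi_h(v)=h\,\bar\ell_+(1-v)+\bar\ell_-(1+v),\qquad F(f)=\int\phi_{h(x)}(f(x))\,d\mu,\qquad F^*=\int\min_{|v|\le1}\phi_{h(x)}(v)\,d\mu .$$
Then $F_n/\omega\to F$ uniformly on each uniformly bounded set of functions. The smallest minimizer of $\phi_h$ on $[-1,1]$ is monotone in $h$, so $F^*$ is attained by a measurable function. By (11), $F$ is continuous on $L^2(Q+\mu)$. Lemma 4 therefore gives $\inf_{g\in\mathcal H_K}F(g)\le F^*$.

The variable $(F_n(\check f_T)-J(f_T))_+/\omega$ is bounded, and it tends to zero in probability by Proposition 3. Together with Proposition 2, this gives $\limsup EF(\check f_T)\le F(g)$ for every $g\in\mathcal H_K$. Since $F(\check f_T)\ge F^*$,
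$$E\big[F(\check f_T)-F^*\big]\to0.\tag{16}$$

By (11), $\bar\ell_y$ is differentiable at $1$, and its derivative there is the corresponding limit in (14). Hence
$$\phi_h'(0)=\min\{1,\rho^*\}-h\min\{1,1/\rho^*\}.$$
This is negative for $h>\rho^*$ and positive for $h<\rho^*$. So $D(h):=\phi_h(0)-\min_{|v|\le1}\phi_h(v)$ is positive for $h\ne\rho^*$.

Let $B_T$ be the error set in the theorem. By convexity, $\phi_h(\check f_T)\ge\phi_h(0)$ on $B_T$. Thus, for every $\varepsilon>0$,
$$\mu(B_T)\le\mu\big(0<D(h)\le\varepsilon\big)+\big(F(\check f_T)-F^*\big)/\varepsilon .$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the theorem for finite $m$.

It remains to treat $m=\infty$. Fix $n$ and $\lambda$. As the artificial sample grows, $J$ converges in probability to its exact version, uniformly on $\{\|f\|_K^2\le1/\lambda\}$, by the usual Rademacher bound for a ball of $\mathcal H_K$. Both minimizers lie in this ball. By strong convexity, their distance in $\mathcal H_K$ tends to zero in probability. Choose a finite $m\ge n$ so large that (2) is unchanged and the two minimizers differ uniformly by at most $1/n$ with probability at least $1-1/n$. Then (16) carries over to the exact version, and the conclusion follows as before. □

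**Proof of Corollary 1.** Sufficiency of $\rho_n\to\rho$ is Theorem 1. Suppose instead that $\rho_n\to\rho^*\ne\rho$ along a subsequence. Choose $h_0$ strictly between $\rho$ and $\rho^*$. By Proposition 1(c), $\mu$ has no atoms. Hence there is a density with at most two values that equals $h_0$ on a set of positive measure and never equals $\rho$. By Theorem 1, that set is misclassified in the limit.

For the second statement, put $c_y=2\kappa_y/w_y$, so that
$$\rho_n/\rho=\min\{1,c_-\}/\min\{1,c_+\}.$$
By (5) and the monotonicity of $t_n$, we have $c_-/c_+\to r/\rho$. If $r=\rho$, then $\rho_n\to\rho$. Otherwise $\rho_n\to\rho$ exactly when $\liminf\min\{c_+,c_-\}\ge1$, which is the stated condition. □

**Proof of Corollary 2.** If $\lambda=o(t_n/n)$, then $\kappa_\pm\to0$ and $\kappa_-/\kappa_+\to r$. On $[-1,1]$, the function $\phi_h(v)$ is then a fixed positive multiple of $h(1-v)^2+r(1+v)^2$. So $F(\check f_T)-F^*$ is the same multiple of
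$$\int(h+r)\Big(\check f_T-\frac{h-r}{h+r}\Big)^2d\mu,$$
and (16) applies.

On $\Omega_n$, the construction leading to (13), with all $R_i=1$, shows that the sample is separable. The hard-margin classifier then exists. It equals the minimizer of (1) for all sufficiently small $\lambda$, because its Lagrange multipliers are finite. Hence there is a deterministic sequence $\lambda_n=o(t_n/n)$ for which the two agree with probability tending to one. □

**Proof of (3).** Here $U$ is standard normal and $\sigma_j=1/(\pi(j-\frac12))$. The eigenvalues of $G_\tau$ form a geometric sequence [15, Section 4.3.1]. Since $\operatorname{tr}G_\tau^2=(1+8\tau)^{-1/2}$, its ratio is $\tanh^2v$, where $8\tau=\sinh^22v$. Differentiating the entropy of the geometric distribution gives $d\eta=2\sinh(2v)\ln\coth v\,dv$. Comparing the monotone sum with an integral,
$$\Theta(s)\sim\frac{\sqrt s}\pi\int_0^\infty\eta(z^{-2})\,dz=\frac{\sqrt s}\pi\int_0^\infty\tau^{-1/2}d\eta(\tau)=\frac{2\sqrt{8s}}\pi\int_0^\infty\ln\coth v\,dv=\pi\sqrt{s/2},$$
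because the last integral equals $\pi^2/8$. Thus $\sqrt{s_n}\sim\sqrt2\,\ln n/\pi$, and $t_n\sim(\pi s_n)^{-1/2}$ gives (3). □

## References

[1] N. Aronszajn, Theory of reproducing kernels, Trans. Am. Math. Soc. 68 (1950) 337–404.

[2] F. Bach, Information theory with kernel methods, IEEE Trans. Inf. Theory 69 (2023) 752–775.

[3] P.L. Bartlett, P.M. Long, G. Lugosi, A. Tsigler, Benign overfitting in linear regression, Proc. Natl. Acad. Sci. USA 117 (2020) 30063–30070.

[4] D. Barzilai, O. Shamir, Generalization in kernel regression under realistic assumptions, arXiv:2312.15995.

[5] J. Byrd, Z.C. Lipton, What is the effect of importance weighting in deep learning? in: ICML, 2019.

[6] F.L. Cao, X. Xing, J.W. Zhao, Learning rates of support vector machine classifier for density level detection, Neurocomputing 82 (2012) 84–90.

[7] H. Chen, Y. Zhou, Y. Tang, Y.Y. Tang, Z. Pan, Generalization performance of support vector classifiers for density level detection, Neurocomputing 119 (2013) 434–438.

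[8] N. Cristianini, J. Shawe-Taylor, An Introduction to Support Vector Machines, Cambridge University Press, 2000.

[9] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, in: NeurIPS, 2023.

[10] G.R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis, Label-imbalanced and group-sensitive classification under overparameterization, in: NeurIPS, 2021.

[11] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[12] T. Liang, A. Rakhlin, Just interpolate: kernel "ridgeless" regression can generalize, Ann. Stat. 48 (2020) 1329–1347.

[13] E. Loffredo, M. Pastore, S. Cocco, R. Monasson, Restoring balance: principled under/oversampling of data for optimal classification, arXiv:2405.09535.

[14] A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, in: COLT, 2019.

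[15] C.E. Rasmussen, C.K.I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[16] M. Rudelson, R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, J. ACM 54 (2007), Article 21.

[17] B. Schumacher, Quantum coding, Phys. Rev. A 51 (1995) 2738–2747.

[18] C. Scovel, D. Hush, I. Steinwart, Learning rates for density level detection, Anal. Appl. 3 (2005) 356–371.

[19] I. Steinwart, D. Hush, C. Scovel, A classification framework for anomaly detection, J. Mach. Learn. Res. 6 (2005) 211–232.

[20] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[21] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, Ann. Stat. 32 (2004) 56–85.

[22] L. Zhou, F. Koehler, P. Sur, D.J. Sutherland, N. Srebro, A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models, in: NeurIPS, 2022.

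[23] T.-Y. Zhou, M. Lau, J. Chen, W. Lee, X. Huo, Learning to detect cyber attacks: neural anomaly detection for cybersecurity with theoretical insights, arXiv:2409.08521.

[24] J. Ziegel, D. Ginsbourger, L. Dümbgen, Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures, Bernoulli 30 (2024) 1441–1457.
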